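# A Short Proof of the Regret Bound for Broad-OMD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Wei and Luo (2018), the comparator-dependent regret bound for optimistic mirror descent with a log-barrier regularizer and a correction term. We apply the usual one-step inequality with the learner's own point as the comparator. The logarithms then cancel and leave a squared norm. The correction, paired with the next iterate, is exactly six times the squared dual norm of the prediction error, so Cauchy–Schwarz finishes the argument. No comparison of consecutive iterates, Taylor expansion, convex conjugate or quadratic estimate of a logarithm is needed. We obtain both conclusions of the theorem with their original constants, under a weaker hypothesis. The same norm handles the algorithm without correction, and the four data-dependent bounds of Wei and Luo follow.

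## 1 Introduction

In the adversarial multi-armed bandit (MAB) problem (Auer et al., 2002), a learner repeatedly pulls one of $K$ arms and sees the loss of that arm alone. Regret of order $\sqrt{KT}$ over $T$ rounds is unavoidable in the worst case, but many loss sequences allow much less. Wei and Luo (2018) designed one algorithm, Broad-OMD, that can be configured to adapt to the variance of the best arm, to two kinds of path-length, or to a stochastic gap.

Their central result is their Theorem 2. It says that a small correction to the losses pays for the whole stability term of mirror descent, so the regret depends on the prediction errors of the comparator only. The original proof uses a one-step inequality and four further lemmas. These compare local norms at nearby points, confine the next iterate to a Dikin ellipsoid, bound the step length by a second Taylor expansion, and check that the corrected loss is small enough.

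We replace those four lemmas by a three-line calculation and obtain the following.

- Their Theorem 2 holds in full, for all action sets and for individual, time-varying learning rates. Its three hypotheses reduce to one weaker hypothesis (Section 3). **The entire proof is in Appendix A.**
- Their Theorem 7, on the algorithm without correction, follows from the same calculation, with its negative term (Section 4).

The main idea is the choice of norm. We measure the step from $x$ to $y$ with weights $1/(x_iy_i)$ instead of $1/x_i^2$. The dual norm then involves the next iterate $y$, which one would normally try to eliminate. Here there is no need, because the inequality to be proved involves $y$ in exactly the same way.

For completeness we also derive the four applications. Those derivations follow Wei and Luo, and we claim no novelty for them.

**Related work.** Broad-OMD combines optimism (Chiang et al., 2012; Rakhlin and Sridharan, 2013), correction terms (Steinhardt and Liang, 2014) and the log-barrier (Foster et al., 2016). Proofs that first show consecutive iterates to be multiplicatively close remain in use (Bubeck et al., 2019; Zhang, 2026). Zhang's argument starts, as ours does, from the symmetrized Bregman divergence. It then integrates the Hessian to return to the norm at the current iterate.

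The simplest earlier route that we know uses the convex conjugate; see Ito et al. (2022, Lemma 5) and Dann et al. (2023, Lemma 30). For a loss increment $g$, one maximizes $\langle x-y,g\rangle-D_\psi(y,x)$ over each $y_i$ and gets $\sum_i(s_i-\ln(1+s_i))/\eta_i$, where $s_i=\eta_ix_ig_i$. One then checks the range of $s_i$, bounds the logarithm by a quadratic, and absorbs the result into the correction. This yields the regret inequality under a coordinatewise hypothesis, so the sufficiency of such a hypothesis for that inequality is not new. Qian and Wei (2026, Lemma 5) prove a bound of this kind for a fixed learning rate without optimism, and Chen et al. (2021, Lemma 1) prove an analogue for weighted entropy.

The conjugate route spends the term $D_\psi(y,x)$, so it does not directly give the theorem's first conclusion, Eq. (4) below. One can recover that conclusion by applying the route to $2g$ and combining it with our Eq. (10). Our proof uses Eq. (10) alone and omits the maximization and the estimate of the logarithm.

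Our ingredients are classical. Bounding the distance between two proximal points through their optimality conditions is standard for a fixed norm (Nemirovski, 2004; Chiang et al., 2012, Proposition 7). Our norm is the Hessian norm at the geometric mean of $x$ and $y$, an instance of the scaling of Nesterov and Todd (1997). What we have not seen before is its exact match with the correction term.

## 2 Problem Setup and Algorithm Overview

Let $\mathcal X\subseteq\{0,1\}^K$ be a set of actions in which every arm appears at least once. Losses $\ell_1,\dots,\ell_T\in[-1,1]^K$ are chosen independently of the learner. In round $t$ the learner plays $b_t\in\mathcal X$ and observes $\ell_{t,i}$ for each $i$ with $b_{t,i}=1$. The regret is $\mathrm{Reg}_T=\sum_t\langle b_t-b^*,\ell_t\rangle$, where $b^*$ has the least total loss. MAB is the case $\mathcal X=\{\mathbf e_1,\dots,\mathbf e_K\}$ with $K\ge2$. There we write $i_t$ for the arm played and $i^*$ for the best arm.

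**Notation.** Let $\Omega=\mathrm{conv}(\mathcal X)$, let $\Omega_+$ be its set of points with positive coordinates, and let $K_0=\max_{b\in\mathcal X}\|b\|_1$. Put $h(r)=r-1-\ln r\ge0$. For learning rates $\eta_{t,i}>0$, the log-barrier and its Bregman divergence are
$$\psi_t(w)=\sum_{i=1}^K\frac1{\eta_{t,i}}\ln\frac1{w_i},\qquad D_t(u,w)=\psi_t(u)-\psi_t(w)-\langle\nabla\psi_t(w),u-w\rangle=\sum_{i=1}^K\frac{h(u_i/w_i)}{\eta_{t,i}}.$$

In the applications we take $T\ge3$ and $\ell_0=\mathbf 0$, and write
$$L_{t,i}=\sum_{s\le t}\ell_{s,i},\quad \mu_{t,i}=\frac{L_{t,i}}t,\quad Q_{t,i}=\sum_{s\le t}(\ell_{s,i}-\mu_{t,i})^2,\quad V_{t,i}=\sum_{s\le t}|\ell_{s,i}-\ell_{s-1,i}|.$$
The last round before $t$ in which arm $i$ was played is $\alpha_i(t)$, taken to be $0$ if there is none.

### 2.1 Algorithm Overview

Broad-OMD starts from $w_1'=\arg\min_{w\in\Omega}\psi_1(w)$. Given a prediction $m_t\in[-1,1]^K$, it computes
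$$w_t=\arg\min_{w\in\Omega}\{\langle w,m_t\rangle+D_t(w,w_t')\}.\tag{1}$$
It draws $b_t$ with mean $w_t$, forms an unbiased estimate $\hat\ell_t$ of $\ell_t$, and sets
$$w_{t+1}'=\arg\min_{w\in\Omega}\{\langle w,\hat\ell_t+a_t\rangle+D_t(w,w_t')\}.\tag{2}$$
Write $d_t=\hat\ell_t-m_t$ for the prediction error. The correction is
$$a_{t,i}=6\eta_{t,i}w_{t,i}d_{t,i}^2\quad\text{(Option I)}\qquad\text{or}\qquad a_{t,i}=0\quad\text{(Option II)}.$$
All the minimizers exist and lie in $\Omega_+$, because $\Omega$ is compact and the objectives blow up as a coordinate tends to zero.

Wei and Luo assume that, for all $t$ and $i$,
$$\text{(i) }\ \eta_{t,i}\le\tfrac1{162},\qquad\text{(ii) }\ w_{t,i}|d_{t,i}|\le3,\qquad\text{(iii) }\ \sum_j\eta_{t,j}w_{t,j}^2d_{t,j}^2\le\tfrac1{18}.$$

Lemma 1 and Theorems 2 and 6 below are deterministic statements about (1) and (2). We state them for $u\in\Omega_+$. If $u$ has a zero coordinate, the regret bounds are read as $+\infty$.

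## 3 Broad-OMD with Option I

We begin with the standard one-step inequality, written so that it covers both options.

**Lemma 1.** *Let $A_t=D_t(w_{t+1}',w_t)+D_t(w_t,w_t')\ge0$. For any $a_t$ and any $u\in\Omega_+$,*
$$\langle w_t-u,\hat\ell_t+a_t\rangle\le\langle w_t-w_{t+1}',d_t+a_t\rangle+D_t(u,w_t')-D_t(u,w_{t+1}')-A_t.\tag{3}$$

We want $\langle w_t,a_t\rangle$ on the left to pay for the inner product on the right. With $x=w_t$ and $y=w'_{t+1}$, this means $\langle x-y,d_t\rangle\le\langle y,a_t\rangle$. The proof rests on two identities:
$$D_t(x,y)+D_t(y,x)=\sum_i\frac{(x_i-y_i)^2}{\eta_{t,i}x_iy_i},\qquad\langle y,a_t\rangle=6\sum_i\eta_{t,i}x_iy_i\,d_{t,i}^2.$$
Their weights are reciprocal, and (3) with $u=x$ controls the first sum. This leads to the main theorem.

**Theorem 2.** *Suppose that $\eta_{t,i}w_{t,i}|d_{t,i}|\le\frac56$ for all $t\le T$ and all $i$. Then Broad-OMD with Option I satisfies, in every round,*
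$$\langle w_t-w_{t+1}',\hat\ell_t-m_t+a_t\rangle\le\langle w_t,a_t\rangle.\tag{4}$$
*Furthermore, for every $u\in\Omega_+$ and any choice of $\eta_{T+1,i}>0$,*
$$\sum_{t=1}^T\langle w_t-u,\hat\ell_t\rangle\le\sum_{i=1}^K\left(\frac{\ln(w_{1,i}'/u_i)}{\eta_{1,i}}+\sum_{t=1}^T\Big(\frac1{\eta_{t+1,i}}-\frac1{\eta_{t,i}}\Big)h\Big(\frac{u_i}{w_{t+1,i}'}\Big)\right)+\sum_{t=1}^T\langle u,a_t\rangle.\tag{5}$$

Conditions (i) and (ii) give $\eta_{t,i}w_{t,i}|d_{t,i}|\le\frac1{54}$. The statement therefore contains Theorem 2 of Wei and Luo, and (iii) is not needed.

The constant $\frac56$ is the best possible for (4). Take $\Omega=[0,1]$, $m_1=0$ and $q=\eta\hat\ell_1>0$. Then $w_1=1$ and $w_2'=1/(1+q+6q^2)$, and (4) reduces to $1+6q\le6$.

The first consequence uses a prediction $m_t$ fixed before $b_t$ is drawn, together with the estimator
$$\hat\ell_{t,i}=m_{t,i}+\frac{(\ell_{t,i}-m_{t,i})\,b_{t,i}}{w_{t,i}}.\tag{6}$$

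**Corollary 3.** *With Option I, estimator (6) and $\eta_{t,i}=\eta\le\frac5{12}$, every $b\in\mathcal X$ satisfies*
$$\mathbb E\sum_{t=1}^T\langle b_t-b,\ell_t\rangle\le\frac{K\ln T}\eta+6\eta\,\mathbb E\sum_{t=1}^T\sum_{i:\,b_i=1}(\ell_{t,i}-m_{t,i})^2+12K_0.$$

The applications in the subsections below concern MAB.

### 3.1 Variance Bound

The running means can be predicted by reservoir sampling (Hazan and Kale, 2011). Keep $M=\lceil1+\ln T\rceil$ cells for each arm. To *refresh* a cell is to play its arm and store the observed loss. The first $MK$ rounds refresh all cells in a uniformly random order. Each later round $t$ refreshes a uniformly random cell with probability $MK/t$. The remaining rounds run the algorithm of Corollary 3, with $m_{t,i}$ equal to the average of the cells of arm $i$.

**Theorem 4.** *This algorithm has $\mathbb E[\mathrm{Reg}_T]=O\big(\frac{K\ln T}\eta+\eta Q_{T,i^*}+K\ln^2T\big)$. For the best $\eta$ this is $\tilde O(\sqrt{KQ_{T,i^*}}+K)$.*

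### 3.2 Path-length Bound

The variant Broad-OMD+ uses the increasing learning rates of Agarwal et al. (2017). It samples from $\bar w_t=(1-\frac1T)w_t+\frac1{KT}\mathbf 1$ and uses $\bar w_t$ in place of $w_t$ in (6). It starts with $\eta_{1,i}=\eta$ and thresholds $\rho_{1,i}=2K$. Whenever $1/\bar w_{t,i}>\rho_{t,i}$, it sets $\rho_{t+1,i}=2/\bar w_{t,i}$ and $\eta_{t+1,i}=e^{1/\ln T}\eta_{t,i}$. Otherwise both stay unchanged.

**Theorem 5.** *With $m_{t,i}=\ell_{\alpha_i(t),i}$ and $\eta\le\frac1{810}$, Broad-OMD+ satisfies*
$$\mathbb E[\mathrm{Reg}_T]\le\frac{2K\ln T}\eta+\mathbb E[\rho_{T+1,i^*}]\Big(90\eta V_{T,i^*}-\frac1{40\eta\ln T}\Big)+O(1).$$
*For $\eta=\min\{1/810,\ 1/(60\sqrt{V_{T,i^*}\ln T})\}$ this is $\tilde O(K\sqrt{V_{T,i^*}}+K)$.*

## 4 Broad-OMD with Option II

Now let $a_t=\mathbf 0$ and $\eta_{t,i}=\eta$, and write $S_t=\sum_iw_{t,i}^2d_{t,i}^2$. This time the next iterate does have to be removed from the dual norm. One more use of Cauchy–Schwarz achieves that and gives Theorem 7 of Wei and Luo.

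**Theorem 6.** *If $\eta w_{t,i}|d_{t,i}|\le\frac23$ for all $t$ and $i$, then for every $u\in\Omega_+$,*
$$\sum_{t=1}^T\langle w_t-u,\hat\ell_t\rangle\le\frac1\eta\sum_{i=1}^K\ln\frac{w_{1,i}'}{u_i}+3\eta\sum_{t=1}^TS_t-\sum_{t=1}^TA_t.\tag{7}$$
*For MAB under (i)–(iii), we also have*
$$\sum_{t=1}^TA_t\ge\frac1{20\eta}\sum_{t=2}^T\sum_{i=1}^K\frac{(w_{t,i}-w_{t-1,i})^2}{w_{t-1,i}^2}.\tag{8}$$

The original statement has $48$ in place of $20$.

Since $S_t$ is observed, $\eta$ can be tuned by doubling. Start with $\eta=1/(162K_0)$. Halve $\eta$ and restart whenever the sum of $S_t$ since the last restart reaches $K\ln T/(3\eta^2)$.

**Theorem 7.** *Under (ii) and (iii), doubling gives*
$$\mathbb E[\mathrm{Reg}_T]=O\Big(\sqrt{K\ln T\cdot\mathbb E\textstyle\sum_tS_t}+K_0K\ln T\Big).$$

### 4.1 Another Path-length Bound

**Corollary 8.** *With Option II, estimator (6), $m_{t,i}=\ell_{\alpha_i(t),i}$ and $\eta\le\frac1{162}$,*
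$$\mathbb E[\mathrm{Reg}_T]\le\frac{K\ln T}\eta+6\eta\sum_{i=1}^KV_{T,i}-\frac1{20\eta}\,\mathbb E\sum_{t=2}^T\sum_{i=1}^K\frac{(w_{t,i}-w_{t-1,i})^2}{w_{t-1,i}^2}+2.$$
*With doubling, $\mathbb E[\mathrm{Reg}_T]=\tilde O\big(\sqrt{K\sum_iV_{T,i}}+K\big)$.*

Wei and Luo use this negative term to prove fast convergence in games. We do not repeat that argument.

### 4.2 Adapting to Stochastic Bandits

Take $\hat\ell_{t,i}=\ell_{t,i}b_{t,i}/w_{t,i}$ and $m_t=\ell_{t,i_t}\mathbf 1$. The learner need not know $m_t$ in advance, since on the simplex (1) returns $w_t=w_t'$ for every multiple of $\mathbf 1$.

**Theorem 9.** *With these choices and doubling, the bound of Theorem 7 holds with $S_t=\ell_{t,i_t}^2\|\mathbf e_{i_t}-w_t\|_2^2$. It has two consequences.*

1. *For nonnegative losses, $\mathbb E[\mathrm{Reg}_T]=O(\sqrt{KL_{T,i^*}\ln T}+K\ln T)$.*
2. *Suppose the losses are random and some arm $a^*$ satisfies $\mathbb E[\ell_{t,i}-\ell_{t,a^*}\mid\ell_1,\dots,\ell_{t-1}]\ge\Delta>0$ for all $t$ and all $i\ne a^*$. Then $\mathbb E[\mathrm{Reg}_T]=O(K\ln T/\Delta)$.*

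## 5 Conclusions and Discussions

The regret inequalities (5) and (7) follow from first-order optimality and Cauchy–Schwarz, once each step is measured at the geometric mean of its endpoints. Multiplicative closeness of the iterates was the starting point of the original analysis. Here it is a by-product (Lemma 10), used only for Eq. (8) and Theorem 5. It would be interesting to know whether hybrid regularizers admit a correction with a similar exact identity.

## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- S. Bubeck, Y. Li, H. Luo, C.-Y. Wei. Improved path-length regret bounds for bandits. COLT, 2019.
- L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. COLT, 2021.
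- C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, S. Zhu. Online optimization with gradual variations. COLT, 2012.
- C. Dann, C.-Y. Wei, J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. arXiv:2302.09739, 2023.
- D. Foster, Z. Li, T. Lykouris, K. Sridharan, É. Tardos. Learning in games: Robustness of fast convergence. NIPS, 2016.
- E. Hazan, S. Kale. Better algorithms for benign bandits. *JMLR*, 2011.
- S. Ito, T. Tsuchiya, J. Honda. Adversarially robust multi-armed bandit algorithm with variance-dependent regret bounds. arXiv:2206.06810, 2022.
- A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.
- Y. Nesterov, M. Todd. Self-scaled barriers and interior-point methods for convex programming. *Math. Oper. Res.*, 1997.
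- J. Qian, C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
- A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT, 2013.
- J. Steinhardt, P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. ICML, 2014.
- C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018. arXiv:1801.03265.
- M. Zhang. Toward optimal second-order path-length guarantee for adversarial multi-armed bandits. arXiv:2608.15996, 2026.

## Appendix A. Proofs of Lemma 1 and Theorem 2

Within a round we drop the index $t$ and write $x=w_t$, $y=w_{t+1}'$ and $z=w_t'$.

**Proof of Lemma 1.** If $p$ minimizes $\langle\cdot,g\rangle+D(\cdot,z)$ over $\Omega$, then for every $v\in\Omega_+$,
$$\langle p-v,g\rangle\le\langle p-v,\nabla\psi(z)-\nabla\psi(p)\rangle=D(v,z)-D(v,p)-D(p,z).\tag{9}$$
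The inequality is first-order optimality, and the equality follows by expanding $D$. Adding the instances $(p,g,v)=(x,m,y)$ and $(p,g,v)=(y,\hat\ell+a,u)$ gives (3). ∎

**Proof of Theorem 2.** Define a pair of dual norms by
$$\|v\|^2=\sum_i\frac{v_i^2}{\eta_ix_iy_i},\qquad\|v\|_*^2=\sum_i\eta_ix_iy_iv_i^2.$$
Since $h(r)+h(1/r)=(r-1)^2/r$, taking $u=x$ in (3) gives
$$\|x-y\|^2=D(x,y)+D(y,x)\le\langle x-y,d+a\rangle.\tag{10}$$
The hypothesis says that $|a_i|\le5|d_i|$. By (10) and Cauchy–Schwarz,
$$\|x-y\|\le\|d+a\|_*\le6\|d\|_*,$$
and therefore
$$\langle x-y,d\rangle\le6\|d\|_*^2=\langle y,a\rangle.$$
Adding $\langle x-y,a\rangle$ to both sides proves (4).

Substituting (4) into (3) and dropping $-A_t$ gives
$$\langle w_t-u,\hat\ell_t\rangle\le D_t(u,w_t')-D_t(u,w_{t+1}')+\langle u,a_t\rangle.$$
Sum over $t$. Since $D_{T+1}\ge0$, the divergences total at most
$$D_1(u,w_1')+\sum_{t=1}^T\big(D_{t+1}(u,w_{t+1}')-D_t(u,w_{t+1}')\big).$$
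First-order optimality of $w_1'$ gives $D_1(u,w_1')\le\psi_1(u)-\psi_1(w_1')$. Writing out $\psi_1$ and $D_t$ yields (5). ∎

## Appendix B. Proof of Theorem 6

We keep the notation and the norms of Appendix A.

**Proof of (7).** Eq. (10) holds for any $a$, and with $a=\mathbf 0$ it gives $\|x-y\|\le\|d\|_*$. Put $c_i=\eta x_id_i^2$, so that $|c_i|\le\frac23|d_i|$. Then
$$\|d\|_*^2=\langle x,c\rangle+\langle y-x,c\rangle\le\eta S_t+\tfrac23\|d\|_*^2.$$
Hence
$$\langle x-y,d\rangle\le\|d\|_*^2\le3\eta S_t.\tag{11}$$
Substitute this into (3) and sum as in Appendix A, this time keeping $-A_t$. ∎

**Lemma 10.** *Under (i)–(iii), either option satisfies $w_{t+1,i}'\le\frac98w_{t,i}$. For MAB, also $w_{t,i}\le\frac98w_{t,i}'$.*

**Proof.** Combining (10) with (4) or (11), and then using (iii), gives $D(x,y)+D(y,x)\le\frac13$. For MAB, (9) with $(p,g,v)=(x,m,z)$ gives $D(x,z)+D(z,x)\le\langle z-x,m\rangle\le2$. So each ratio $r$ in the statement satisfies $(r-1)^2/r\le2\eta_i\le\frac1{81}$. The left side increases for $r\ge1$ and equals $\frac1{72}$ at $r=\frac98$. ∎

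**Proof of (8).** On $(0,2]$ we have $h(r)\ge(r-1)^2/4$, because the difference vanishes at $1$ and has derivative $(r-1)(\frac1r-\frac12)$.

For $t\ge2$ let $r=w_{t,i}'/w_{t-1,i}$ and $s=w_{t,i}/w_{t,i}'$. Both are at most $2$ by Lemma 10, so
$$(rs-1)^2=\big(s(r-1)+(s-1)\big)^2\le5\big((r-1)^2+(s-1)^2\big)\le20\big(h(r)+h(s)\big).$$
Summed over $i$ and $t\ge2$, the terms $h(r)+h(s)$ total at most $\eta\sum_tA_t$. ∎

## Appendix C. Proofs of Corollary 3 and Theorems 4 and 5

In this appendix and the next, we compete with $b\in\mathcal X$ by taking $u=(1-\frac1T)b+\frac1Tw_1'$. Then $\ln(w_{1,i}'/u_i)\le\ln T$, and unbiasedness gives
$$\mathbb E\sum_t\langle w_t-b,\ell_t\rangle\le\mathbb E\sum_t\langle w_t-u,\hat\ell_t\rangle+2K_0.\tag{12}$$
We write $\mathbb E_t$ for expectation over the draw in round $t$. For MAB, the triangle inequality gives
$$\sum_{t:\,i_t=i}|\ell_{t,i}-\ell_{\alpha_i(t),i}|\le V_{T,i}.\tag{13}$$

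**Proof of Corollary 3.** We have $w_{t,i}|d_{t,i}|\le2$, so Theorem 2 applies. Also $\mathbb E_t[a_{t,i}]=6\eta(\ell_{t,i}-m_{t,i})^2\le10$. It follows that $\mathbb E\sum_t\langle u,a_t\rangle\le\mathbb E\sum_t\langle b,a_t\rangle+10K_0$. Now combine (5) and (12). ∎

**Proof of Theorem 4.** The expected number of refreshing rounds is at most $MK(1+\ln T)$, so they cost $O(K\ln^2T)$. Condition on the refresh schedule and apply Corollary 3 to the other rounds. It remains to bound the expected prediction errors.

By induction on $t\ge MK$, the last refresh times of the cells after round $t$ form a uniformly random injection into $\{1,\dots,t\}$. The cells of arm $i$ thus hold a sample without replacement from its losses so far. Their average has mean $\mu_{t,i}$ and variance at most $Q_{t,i}/(Mt)$.

The standard identity $Q_{t,i}-Q_{t-1,i}=\frac{t-1}t(\ell_{t,i}-\mu_{t-1,i})^2$ now gives
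$$\sum_{t=MK+1}^T\mathbb E(\ell_{t,i}-m_{t,i})^2\le\sum_{t=2}^T\Big(2(Q_{t,i}-Q_{t-1,i})+\frac{Q_{T,i}}{M(t-1)}\Big)\le3Q_{T,i}.$$
Take $i=i^*$. ∎

**Proof of Theorem 5.** Each threshold stays in $[2K,2KT]$ and at least doubles when it changes. Each rate therefore increases at most $\log_2T$ times, and $\eta_{t,j}\le e^{1/\ln2}\eta\le5\eta$. Also $w_{t,j}\le\frac32\bar w_{t,j}$, and $d_t$ has at most one nonzero coordinate. Thus (i)–(iii) hold and $\mathbb E_t[a_{t,j}]\le1$.

Let $i=i^*$, $b=\mathbf e_i$ and $\rho=\rho_{T+1,i}$. Since $1/\bar w_{t,i}\le\rho$ for all $t$, Eq. (13) gives
$$\sum_ta_{t,i}\le90\eta\sum_t|d_{t,i}|\le90\eta\rho V_{T,i}.$$
Hence $\mathbb E\sum_t\langle u,a_t\rangle\le90\eta V_{T,i}\,\mathbb E[\rho]+1$.

The terms of (5) that contain $h$ are all nonpositive. We claim that their sum is at most
$$\frac{2K-\rho/8}{5\eta\ln T}\le\frac{K\ln T}\eta-\frac\rho{40\eta\ln T}.$$
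If the rate of arm $i$ never increases, then $\rho=2K$ and the claim is immediate. Otherwise let $\tau$ be the round of its last increase, so that $\rho=2/\bar w_{\tau,i}$. By Lemma 10,
$$r:=\frac{u_i}{w_{\tau+1,i}'}\ge\frac23\cdot\frac89\cdot\frac23\cdot\frac\rho2=\frac{16\rho}{81}.$$
From $\ln(r/3)\le r/3-1$ we get $h(r)\ge\frac23r-\ln3\ge\rho/8-2K$. The coefficient of $h(r)$ in (5) is $-(e^{1/\ln T}-1)/\eta_{\tau+1,i}\le-1/(5\eta\ln T)$. This proves the claim.

Combine these bounds with (5) and (12). Sampling from $\bar w_t$ adds $\sum_t\langle\bar w_t-w_t,\ell_t\rangle\le2$. ∎

## Appendix D. Proofs of Theorem 7, Corollary 8 and Theorem 9

**Proof of Theorem 7.** Consider an epoch with rate $\eta$. By (7), the restart rule, and (iii) for its last round, it contributes at most $2K\ln T/\eta+\frac16\le3K\ln T/\eta$ to $\sum_t\langle w_t-u,\hat\ell_t\rangle$. The total is therefore at most $6K\ln T/\bar\eta$, where $\bar\eta$ is the rate of the last epoch.

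Either $\bar\eta=1/(162K_0)$, or the preceding epoch ended and $\sum_tS_t\ge K\ln T/(12\bar\eta^2)$. Eq. (12) and Jensen's inequality finish the proof. ∎

**Proof of Corollary 8.** Here $S_t=(\ell_{t,i_t}-m_{t,i_t})^2\le4$, so (i)–(iii) hold. By (13), $\sum_tS_t\le2\sum_iV_{T,i}$. The first bound follows from (7), (8) and (12), and the second from Theorem 7. ∎

**Proof of Theorem 9.** We have $w_{t,i}d_{t,i}=\ell_{t,i_t}(b_{t,i}-w_{t,i})$. This gives the formula for $S_t$ and the bound $S_t\le2\ell_{t,i_t}^2\le2$, so (ii) and (iii) hold.

Let $R=\mathbb E[\mathrm{Reg}_T]$. For nonnegative losses, $\mathbb E\sum_tS_t\le2(R+L_{T,i^*})$.

In the stochastic case, Theorem 7 still holds after averaging over the losses, by Jensen's inequality. Moreover,
$$\mathbb E_t[S_t]\le1-\|w_t\|_2^2\le2(1-w_{t,a^*}),\qquad R\ge\Delta\,\mathbb E\sum_t(1-w_{t,a^*}).$$
Hence $\mathbb E\sum_tS_t\le2R/\Delta$.

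In each case, substitute into Theorem 7 and solve for $R$, using $\Delta\le2$ in the second. ∎
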